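# Ties and the SSD-efficiency threshold under normal noise

Claude

*Autonomous unpublished manuscript*

**Abstract** A portfolio with positive weights on $n$ assets is tested for SSD-efficiency on $T$ equiprobable random scenarios, in which its competitors differ from it by independent centred normal noise. The number of assets at which the verdict switches from "efficient" to "dominated" is found for every pattern of ties in the portfolio's returns, and is approximated by an explicit formula with a uniform error bound. Ties can raise this threshold from its known value of about $\frac12\ln T$ to as much as $T/2$. A necessary and sufficient condition for them to leave it asymptotically unchanged is given.

**Keywords** Stochastic dominance · Portfolio analysis · Ties · Phase transition

## 1 Introduction

Second-order stochastic dominance (SSD) [6,12] ranks uncertain returns by the unanimous vote of risk-averse investors. A random variable (r.v.) $X$ dominates an r.v. $Y$ if $Eu(X)\ge Eu(Y)$ for all increasing concave $u$, strictly for at least one. A portfolio return $Y$ is SSD-efficient in a set $\mathcal V$ of available returns when no member of $\mathcal V$ dominates it. In applications, the expectations are averages over $T$ sampled scenarios, $\mathcal V$ is generated by $n$ assets, and efficiency is decided by a linear program.

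The test of Post [10] was formulated for a benchmark $Y$ with $T$ distinct values, and the treatment of ties was only outlined. Tests allowing ties were given by Kopa and Post [8] and by Grechuk [4], who stresses that ties are common in practice. These works show how to compute the correct verdict. They leave aside a question which, to our knowledge, has not been asked: *how large must the ties be before they change the verdict?*

We study it in a model where the population answer is beyond doubt. The benchmark has an arbitrary distribution, and every other portfolio equals the benchmark plus independent centred normal noise. Then $Y$ is optimal for every risk-averse investor. Nevertheless, with enough assets, some combination of the noises dominates $Y$ in the sample. By a general theorem of Amelunxen et al. [1], this happens abruptly, when $n$ passes the statistical dimension $\delta$ of a certain cone. The task is to find how $\delta$ depends on the ties.

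The two extreme cases are known in geometric language. If $Y$ is constant, the cone is an orthant and $\delta=T/2$, see Wendel [13]. If there are no ties, it is a Weyl chamber and $\delta=\frac12H_T$, where $H_T=\sum_{i\le T}1/i$, see [1]. In the latter case, Kabluchko et al. [7] give the exact probability, which is the same for all symmetric noise densities. That property is lost already for the three-scenario tie pattern of [4, Example 1].¹ The closest work allowing repeated values is by Celentano and Montanari [2], who study convex recovery of a vector with known empirical distribution. Their analysis concerns proportional dimensions, so it does not distinguish between thresholds of order $o(T)$.

We prove that, uniformly over all tie patterns,

$$\delta=\tfrac12H_T+\kappa+O\Big(\sum_j\mu_j\Big).\tag{1}$$

Here $\kappa$ is an explicit one-dimensional integral, and $\mu_j$ is the size of the largest group of equal values ending at a rank in $[2^j,2^{j+1})$, divided by $2^{j/2}$. The $O$ in (1) cannot be replaced by $o$. We then show that $\delta\sim\frac12\ln T$ *if and only if* $\sum_j\mu_j^2=o(\ln T)$.

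Two consequences concern sampled benchmarks. A single atom in a fixed distribution of $Y$ makes $\delta$ proportional to $T$. If $Y$ is a normal return with variance $\sigma^2$, rounded to a tick $h\to0$, then $\delta\sim\frac12\ln T+Th^2/(4\pi\sigma^2)$ in probability. All these results concern the verdict of the linear program itself, rather than significance tests such as [9].

¹ Let $n=2$ and $y_1<y_2=y_3$, and let the noises $u_i$ be i.i.d. with a symmetric density. By criterion (2) below, $Y$ is dominated with probability $\frac12+\frac14\mathbb P[|u_1|\ge|u_2|+|u_3|]$. This equals $13/24$ for uniform noise and $9/16$ for Laplace noise.

## 2 The efficiency threshold

Consider $T$ equiprobable scenarios and asset returns $r_1,\dots,r_n$, where $2\le n\le T$. Let $\mathcal V$ be the convex hull of these returns, and let $Y\in\mathcal V$ have positive weight on every asset. We condition on the values $y_1\le\dots\le y_T$ of $Y$. We assume that the $T$ realizations of $(r_1-r_n,\dots,r_{n-1}-r_n)$ are then i.i.d. centred normal vectors with a nonsingular covariance matrix.

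Split $\{1,\dots,T\}$ into the consecutive *blocks* $B_1,\dots,B_l$ on which $Y$ takes its distinct values. Put $m_k=|B_k|$, $N_k=m_1+\dots+m_k$ and $N_0=0$. The sequence $(m_1,\dots,m_l)$ is the *tie pattern*. Let $\mathcal A$ consist of all sets $A$ with $\{1,\dots,N_{k-1}\}\subseteq A\subseteq\{1,\dots,N_k\}$ for some $k$. Propositions 1 and 2 in [4] state that $Y$ is dominated if and only if $\mathcal V-Y$ contains a non-zero point of

$$C=\Big\{u\in\mathbb R^T\ \Big|\ \sum_{i\in A}u_i\ge0\ \text{ for all }A\in\mathcal A\Big\}.\tag{2}$$

Let $g=(g_1,\dots,g_T)$ be standard normal, $S_t=g_1+\dots+g_t$, and $x^+=\max(x,0)$. For $s\ge0$, define

$$G_k(s)=S_{N_{k-1}}-sN_{k-1}+\sum_{i\in B_k}(g_i-s)^+,\qquad L(s)=\max_kG_k(s)=\max_{A\in\mathcal A}\sum_{i\in A}(g_i-s).$$

Our starting point combines (2) with [1] and with the classical level-set description of isotonic regression, see [11].

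**Proposition 1** *Let*

$$\delta=2\int_0^\infty EL(s)\,ds.\tag{3}$$

*For $x\ge0$, put $p(x)=4\exp\big(-x^2/(8\delta+8x)\big)$. If $n-1\le\delta-x$, then $Y$ is SSD-efficient with probability at least $1-p(x)$. If $n-1\ge\delta+x$, it is dominated with probability at least $1-p(x)$.*

*Proof* The dual cone $K$ of $C$ is generated by the indicators of the sets in $\mathcal A$. It consists of all $w\ge0$ whose level sets $\{i\mid w_i>s\}$ belong to $\mathcal A$. Its statistical dimension is, by definition, $E|\Pi_Kg|^2$, where $\Pi_K$ is the Euclidean projection. We have

$$|\Pi_Kg|^2=\max_{w\in K}\big(2\langle w,g\rangle-|w|^2\big)=\max_{w\in K}\,2\int_0^\infty\sum_{i:\,w_i>s}(g_i-s)\,ds\le2\int_0^\infty L(s)\,ds.$$

To prove equality, let $A_s$ attain $L(s)$, take $s<s'$, and put $D=A_{s'}\setminus A_s$. The family $\mathcal A$ is closed under unions and intersections, so optimality gives $\sum_D(g_i-s)\le0\le\sum_D(g_i-s')$. Hence $D$ is empty and the sets $A_s$ are nested. The vector with coordinates $w_i=\sup(\{0\}\cup\{s\mid i\in A_s\})$ therefore attains equality. Thus $K$ has statistical dimension $\delta$, and, by Moreau's decomposition, $C$ has statistical dimension $T-\delta$.

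Theorem 7.1 in [1] says the following about a closed convex cone in $\mathbb R^T$ of statistical dimension $\Delta$. A uniformly random subspace of codimension at least $\Delta+x$ meets it only at $0$, and one of codimension at most $\Delta-x$ meets it non-trivially. In each case the exceptional probability is at most $4\exp\big(-\frac{x^2/8}{\min(\Delta,T-\Delta)+x}\big)$.

Since $Y$ has positive weights, the cone generated by $\mathcal V-Y$ is the span of $r_1-r_n,\dots,r_{n-1}-r_n$. This is a uniformly random subspace of dimension $n-1$, and the theorem applies to it and $C$. □

The transition thus has width $O(\sqrt\delta)$, and it remains to evaluate (3). Without ties, $L(s)$ becomes $L_0(s)=\max_{0\le t\le T}(S_t-st)$, and in general $L\ge L_0\ge0$. The known value of $\delta$ for distinct returns [1,7], and the maximal inequality for the martingale $e^{2s(S_t-st)}$, give

$$2\int_0^\infty EL_0(s)\,ds=\tfrac12H_T,\qquad\mathbb P[L_0(s)>x]\le e^{-2sx},\qquad EL_0(s)\le\frac1{2s}.\tag{4}$$

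Let $\beta(s)=E(g_1-s)^+$ and $\beta_0=\beta(0)=1/\sqrt{2\pi}$. We use the elementary facts $\beta_0-s/2\le\beta(s)\le\min\{\beta_0,1/(8s)\}$ and $\int_0^\infty\beta=1/4$. Exchanging the expectation and the maximum in (3) leads to

$$\kappa=2\int_0^\infty\rho(s)\,ds,\qquad\rho(s)=\max_kEG_k(s)=\max_k\big(m_k\beta(s)-sN_{k-1}\big)>0.\tag{5}$$

Say that $B_k$ lies on *scale* $j$ if $2^j\le N_k<2^{j+1}$. Let $M_j$ be the maximal size of a block on scale $j$, or $0$ if there is none. Put

$$\mu_j=2^{-j/2}M_j,\qquad W_1=\sum_j\mu_j,\qquad W_2=\sum_j\mu_j^2,$$

where $0\le j\le\log_2T$. The first block ensures that $W_1\ge1$. In the next two propositions all implied constants are absolute.

**Proposition 2** *For every tie pattern, $\delta\ge\max\{\frac12H_T,\kappa\}$ and*

$$\delta=\tfrac12H_T+\kappa+O(W_1).$$

*Proof* Call $B_k$ *large* if $m_k>N_{k-1}$, and *small* otherwise. A small block on scale $j$ has $N_{k-1}\ge2^{j-1}$. A large block is the first on its scale and has $m_k>2^{j-1}$, so that $M_j\le2\mu_j^2$.

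Let $\rho_j(s)$ be the maximum of $(EG_k(s))^+$ over scale $j$, or $0$ for an empty scale. If the scale has a large block, we use $\rho_j\le M_j\beta$. Otherwise $\rho_j\le M_j/2$, and $\rho_j(s)=0$ for $s>2^{-j}M_j$. In both cases,

$$2\int_0^\infty\rho_j(s)\,ds\le\mu_j^2,\qquad\int_0^\infty\sqrt{\rho_j(s)/s}\,ds=O(\mu_j).\tag{6}$$

Clearly $EL\ge\max\{EL_0,\rho\}=EL_0+\rho-\min\{EL_0,\rho\}$. By (4), the last minimum is at most

$$\sum_j\min\{1/(2s),\rho_j(s)\}\le\sum_j\sqrt{\rho_j(s)/(2s)}.$$

Integrating and using (6) proves both lower bounds on $\delta$.

For the upper bound, put $e_k=(G_k-L_0-\rho)^+$. We must show that $\int_0^\infty E\max_ke_k=O(W_1)$. Let $\xi_k(s)=\sum_{i\in B_k}\big((g_i-s)^+-\beta(s)\big)$. Since $\rho\ge(EG_k)^+$ and $L_0\ge(S_{N_{k-1}}-sN_{k-1})^+$,

$$e_k\le|S_{N_{k-1}}|+|\xi_k|,\qquad e_k\le G_k^+,\qquad e_k\le\sum_{i\in B_k}g_i^+.\tag{7}$$

First let $B_k$ be a large block on scale $j$, and write $N=N_{k-1}$. Then

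$$\int_0^\infty E|\xi_k(s)|\,ds\le\sqrt{m_k}\int_0^\infty\|(g_1-s)^+\|_2\,ds=O(\sqrt{m_k}).$$

If $N=0$, this already bounds $\int Ee_k$. Otherwise put $s_0=\sqrt{m_k/N}$. For $s>s_0$ we have $m_k\beta(s)\le sN/2$, and hence $e_k\le(S_N-sN/2)^++|\xi_k|$. Using the first bound in (7) for $s\le s_0$, we obtain

$$\int_0^\infty Ee_k\le s_0\sqrt N+\frac{E(S_N^+)^2}{N}+O(\sqrt{m_k})=O(\sqrt{m_k})=O(\mu_j).$$

Now consider all small blocks on scale $j$ together. Let $R=\max_{t\le\min(T,2^{j+1})}|S_t|$, and let $Q(s)$ be the maximum of $|\xi_k(s)|$ over these blocks. Doob's inequality gives $\|R\|_4=O(2^{j/2})$. Also, uniformly in $s$,

$$EQ(s)^4\le\sum_kE\xi_k(s)^4=O\Big(\sum_km_k^2\Big)=O(2^jM_j).$$

Therefore $\|Q(s)\|_4$ is both $O(2^{j/2})$ and $O(M_j+2^{j/3})$.

Put $s_1=2^{-j}M_j$. By the first bound in (7), the interval $[0,s_1]$ contributes $O(s_12^{j/2})=O(\mu_j)$. Next, $\sum_{B_k}g_i^+\le M_j/2+Q(0)$, so for all $s\ge0$,

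$$G_k(s)\le R+M_j/2+Q(0)-2^{j-1}s.\tag{8}$$

By (7), the maximum of $e_k$ over these blocks is at most $M_j/2+Q(0)$, and it vanishes for $s>s_1+2^{1-j}(R+Q(0))$. Hence $(s_1,\infty)$ contributes at most

$$2^{1-j}\,\|M_j/2+Q(0)\|_2\,\|R+Q(0)\|_2=O(\mu_j+2^{-j/6}).$$

Summing over the scales gives $O(W_1+1)=O(W_1)$. □

The remainder in Proposition 2 can be as large as the main terms. To decide exactly when ties matter, we need a further lower bound.

**Proposition 3** *For every tie pattern, $W_2/320\le\kappa\le W_2$ and $\delta=\Theta(\ln T+W_2)$. Along any sequence of patterns with $T\to\infty$,*

(a) *$\delta\sim\frac12\ln T$ if and only if $W_2=o(\ln T)$;*

(b) *$\delta\sim\kappa$ if $W_2/\ln T\to\infty$.*

*Proof* The bound $\kappa\le W_2$ follows from (6). For the opposite bound, consider the intervals

$$D_j=(2^{-j-5}M_j,\ 2^{-j-4}M_j]\subseteq(0,1/8].$$

Fix $s$ in their union, and let $j$ be the largest index with $s\in D_j$. Every $i$ with $s\in D_i$ satisfies $M_i\le2^{1+i-j}M_j$. Consequently,

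$$\sum_{i:\,s\in D_i}M_i\le4M_j,\qquad\mu_i\le2\mu_j\ \text{ whenever }s\in D_i.\tag{9}$$

Take a block $B_k$ of size $M_j$ on scale $j$, and write $N=N_{k-1}$. Then $sN\le M_j/8$ and $\beta(s)\ge1/3$. Hence $\rho(s)\ge M_j/5\ge\frac1{20}\sum_{i:\,s\in D_i}M_i$, and integration gives $\kappa\ge W_2/320$.

Since $W_1^2\le W_2\log_2(2T)$, Proposition 2 now yields the order of $\delta$, statement (b), and the "if" part of (a).

For the "only if" part, keep the same $s,j,k$, and consider the independent events

$$\max_{t\le N}(S_t-S_N)\le M_j/8,\qquad\max_{t\ge N}\big(S_t-S_N-s(t-N)\big)\le M_j/4.$$

By comparison with Brownian motion and the reflection principle, the first has probability at least $\mathbb P[|g_1|\le\mu_j/12]$. By (4), the second has probability at least $1-e^{-\mu_j^2/64}$. When both occur, $L_0(s)\le S_N-sN+M_j/4$.

By Chebyshev's inequality, $\xi_k(s)\ge-M_j/24$ except with probability $288/M_j$, and then $G_k(s)\ge S_N-sN+7M_j/24$. On all three events, $L(s)-L_0(s)\ge M_j/24$. As $L\ge L_0$ always, there is an absolute constant $c>0$ such that

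$$E\big(L(s)-L_0(s)\big)\ge cM_j\min(1,\mu_j)^3-12.$$

Apply (9) and integrate over the union of the intervals $D_i$. With another absolute constant $c'>0$,

$$\delta-\tfrac12H_T\ge c'\sum_i\min(\mu_i^2,\mu_i^5)-3.$$

If $\delta\sim\frac12\ln T$, the last sum is $o(\ln T)$. For each $\varepsilon\in(0,1)$,

$$W_2\le\varepsilon^2\log_2(2T)+\varepsilon^{-3}\sum_i\min(\mu_i^2,\mu_i^5),$$

and so $W_2=o(\ln T)$. □

For instance, a single tie of $m$ observations ending at rank $N$ is asymptotically negligible if and only if $m=o(\sqrt{N\ln T})$.

Proposition 3 also describes the cost of ignoring ties. Suppose that they are broken by scenario index and the criterion for distinct values is applied. The threshold of that procedure is $\frac12H_T$. If $W_2/\ln T$ stays bounded away from zero, there is a range of $n$ in which, with probability tending to one, the procedure reports "dominated" although no dominating portfolio exists in the sample.

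We next let the tie pattern be random, with Proposition 1 applied conditionally on it.

**Proposition 4** *Let the values of $Y$ be an i.i.d. sample of size $T\to\infty$.*

(a) *If the distribution of $Y$ is fixed, then almost surely*

$$\frac\delta T\to2\int_0^\infty\sup_y\big(\beta(s)\,\mathbb P[Y=y]-s\,\mathbb P[Y<y]\big)\,ds.$$

*The limit is positive if and only if the distribution has an atom.*

(b) *Let $f$ be a fixed uniformly continuous density on $\mathbb R$ with distribution function $F$. Put $\Lambda(z)=\sup_y(f(y)-zF(y))$, and assume that $I=2\int_0^\infty\Lambda(z)\,dz<\infty$. Let $Y$ be an r.v. with density $f$, rounded to the nearest multiple of $h$. If $h=h(T)\to0$, at any rate, then*

$$\delta=(1+o_P(1))\Big(\frac12\ln T+\frac{I}{2\pi}\,Th^2\Big).$$

*Proof* (a) The function $\rho(s)/T$ is the stated integrand with $\mathbb P$ replaced by the empirical distribution. It converges by the Glivenko–Cantelli theorem and is dominated by $\beta(s)$. Since $W_1=O(\sqrt T)$, Proposition 2 gives the limit. The integrand is zero if there are no atoms, and is positive for small $s$ otherwise.

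(b) We first bound the $\mu_j$. For $u\ge0$, let $J(u)=\inf_{z\ge0}(\Lambda(z)+zu)$. This function is concave, nondecreasing and continuous, with $J(0)=0$ and $f(y)\le J(F(y))$. It follows that

$$\Lambda(z)=\sup_{0\le u\le1}(J(u)-zu)=\int_0^1(J'(u)-z)^+du,$$

so $I=\int_0^1(J')^2$. By Hardy's inequality, $\eta(\varepsilon)=\int_0^\varepsilon(J(u)/u)^2du$ is finite for $\varepsilon\le1$ and tends to $0$ with $\varepsilon$.

Apply $F$ to the unrounded sample, obtaining uniform order statistics $U_1<\dots<U_T$, and set $U_i=1$ for $i>T$. The rounding cells become subintervals of $[0,1]$, and a cell contained in $[0,u]$ has length at most $hJ(u)$. The representation of the $U_i$ by exponential sums shows that $\sup_iTU_i/i$ is bounded in probability.

Suppose that this supremum is at most $b$, where $b\ge1$. The cell of any block on scale $j$ then lies in $[0,b2^{j+1}/T]$. Cover that interval by at most $b2^{j+1}+1$ consecutive intervals of length $p_j=2bhJ(2^j/T)+1/T$. By concavity of $J$, each such cell is covered by two of them.

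Chernoff's bound shows that one such interval contains more than $2Tp_j+j+x$ observations with probability at most $e^{-j-x}$. The sum of these probabilities over all intervals and scales is $O(be^{-x})$. Therefore, simultaneously for all $j$,

$$M_j\le O_P(1)\big(ThJ(2^j/T)+j+1\big).$$

Since $J(u)/u$ is nonincreasing, $J(u)^2/u\le2\int_{u/2}^u(J(v)/v)^2dv$. Hence

$$\sum_{j:\,2^j\le\varepsilon T}\mu_j^2\le O_P(1)\big(Th^2\eta(\varepsilon)+1\big),\qquad0<\varepsilon\le1,\tag{10}$$

where the factor $O_P(1)$ does not depend on $\varepsilon$. In particular, $W_2=O_P(Th^2+1)$. Apply the Cauchy–Schwarz inequality separately to the scales in (10) and to the at most $1+\log_2(1/\varepsilon)$ remaining ones. As $\varepsilon$ is arbitrary, we get $W_1=o_P(\ln T+Th^2)$.

By Proposition 2, it remains to prove that $\kappa=ITh^2/(2\pi)+o_P(\ln T+Th^2)$. If $Th^2\le1$, this follows from $\kappa\le W_2=O_P(1)$. Passing to subsequences, we may thus assume that $Th^2\ge1$.

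The fourth central moments of the cell counts sum to $O(T^2h)=o((Th)^4)$. So, uniformly over the multiples $y$ of $h$, the number of observations equal to $y$ is $Th(f(y)+o_P(1))$. The number below $y$ is $T(F(y)+o_P(1))$, also uniformly. For fixed $a>\|f\|_\infty+1$, it follows that $\rho(\beta_0hz)=\beta_0Th(\Lambda(z)+o_P(1))$ uniformly in $z\in[0,a]$. Thus

$$2\int_0^{\beta_0ha}\rho(s)\,ds=\frac{Th^2}{2\pi}\Big(2\int_0^a\Lambda(z)\,dz+o_P(1)\Big).$$

If $s>\beta_0ha$ and $EG_k(s)>0$, then $N_{k-1}<m_k/(ha)$. With probability tending to one, all such blocks have $N_k\le\varepsilon T$, where $\varepsilon=(\|f\|_\infty+1)/a$. By (6), the remaining part of $\kappa$ is then at most the left side of (10). Letting $a\to\infty$ completes the proof. □

If $f$ is also log-concave, then $\Lambda(z)=\int(f'-zf)^+$ and $I=\int((f')^+)^2/f$. This is the part of the Fisher information that lies to the left of the mode. For a normal density it equals $1/(2\sigma^2)$. In general, $I$ is a one-sided version of the antitonic information of Feng et al. [3].

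Under the assumptions of (b), rounding is negligible exactly when $h=o(\sqrt{\ln T/T})$, although most observations are already tied once $Th\to\infty$.

**Example 1** Take $T=480$ and $n=12$, the problem size used in [4]. Without ties, $\delta\approx3.38$. By [7, Theorem 2.3], the probability of efficiency is $2\mathbb P[Z\in\{12,14,\dots\}]$, where $Z$ is a sum of independent Bernoulli r.v.s with means $1/(2i)$, $i\le480$. This is at most $2e^{-\delta}(e\delta/12)^{12}<0.003$.

Now suppose that the benchmark has a floor, as with a protective put, which binds in 48 scenarios. Then $\delta\ge\kappa\ge24$. By (2), an improving trade must be nonnegative in all 48 of them. Wendel's formula [13] therefore bounds the probability of domination by $2^{-47}\sum_{i=0}^{10}\binom{47}i<0.001$. Breaking this one tie by scenario index reverses the verdict with probability above $0.996$.

**Example 2** Let $m_k=k$ for $k=1,\dots,l$. Every $\mu_j$ is of order one, so this is a borderline case of Proposition 3. With $\mathbb B$ a standard Brownian motion, we claim that

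$$\frac\delta{\ln T}\to c_*=E\sup_{t\ge0}\big(\mathbb B(t)+\sqrt{t/\pi}-t\big),\qquad\frac\kappa{\ln T}\to\frac1{4\pi}.\tag{11}$$

The first two blocks contribute $O(1)$ to (3), and all the others are small. By (8) and the fourth-moment bounds preceding it, the small blocks on scale $j$ contribute $O(\min\{2^{j/2},2^{-j}s^{-3}\})$ to $EL(s)$. Hence the values of $s$ outside $[T^{-1/2},1]$ contribute $O(1)$ to (3). On that interval $sEL(s)$ is bounded, and for large $a$ the blocks with $N_k>a/s^2$ contribute $O(1/a)$ to it.

Let $s\to0$ and $s^2T\to\infty$. Over the blocks with $N_k\le a/s^2$, we have $m_k=\sqrt{2N_{k-1}}+O(1)$ and $\|\max_k|\xi_k(s)|\|_4=O(s^{-3/4})$. By Donsker's theorem, the maximum of $sG_k(s)$ over these blocks converges in distribution to $\max_{t\le a}(\mathbb B(t)+\sqrt{t/\pi}-t)$. It is bounded in $L^4$ by (8), so its mean converges too.

Letting $a\to\infty$ gives $sEL(s)\to c_*$. Likewise, $s\rho(s)\to\max_t(\sqrt{t/\pi}-t)=1/(4\pi)$. Integration over $[T^{-1/2},1]$ proves (11).

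The maximum of $\mathbb B(t)-t$ has mean $1/2$, and its location $\tau$ has density $2\beta(\sqrt t)/\sqrt t$, see [5]. Thus $E\sqrt\tau=4\beta_0/3$. Evaluating the expression in (11) at $\tau$ gives

$$c_*\ge\frac12+\frac{2\sqrt2}{3\pi}>\frac12+\frac1{4\pi}.$$

Since $W_1=\Theta(\ln T)$, the remainder in Proposition 2 cannot be improved to $o(W_1)$.

Table 1 places these results beside the two known cases.

**Table 1** Critical number of assets under normal noise

| Benchmark returns | Threshold $\delta$ | Source |
|---|---|---|
| All distinct | $\frac12H_T$ | [1,7] |
| All equal | $T/2$ | [13] |
| Floor of probability $p$, no other atoms | $\sim pT/2$ | Proposition 4(a) |
| One atom of mass $p$, with mass $q$ below it | $\sim2T\int_0^\infty(p\beta(s)-qs)^+ds$ | Proposition 4(a) |
| Normal, rounded to a tick $h\to0$ | $\sim\frac12\ln T+Th^2/(4\pi\sigma^2)$ | Proposition 4(b) |
| $m_k=k$ | $\sim c_*\ln T$ | Example 2 |
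| Any tie pattern | $\frac12H_T+\kappa+O(W_1)$ | Proposition 2 |

## 3 Conclusions and future research

For every tie pattern, we have located the number of assets at which normal noise makes an optimal portfolio SSD-dominated in the sample. Its order is always $\ln T+W_2$, and ties leave its leading term unchanged exactly when $W_2=o(\ln T)$. The explicit formula (1) gives the leading constant whenever $W_1=o(\ln T+W_2)$. Example 2 shows that it can miss that constant otherwise.

For users of efficiency tests, the exact treatment of ties can therefore decide the outcome. Verdicts on different benchmarks also need care in comparison. In our model, a benchmark with an atom withstands a number of assets proportional to $T$, while an equally optimal continuous benchmark withstands only about $\frac12\ln T$.

Two questions remain. The first concerns non-normal noise. With ties, the probability of efficiency depends on the noise distribution, and it would be useful to know for which distributions (1) still locates the transition. The second concerns markets with a risk premium. Adding further assets cannot restore efficiency, so the "dominated" half of Proposition 1 remains valid when they are added to the model. We have not determined how far they lower the threshold.
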